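# Minimax Optimality of Projected Gradient Descent on a Ball: A Nonconvex Analysis in Discrete and Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected Gradient Descent (PGD) is routinely used to minimize nonconvex functions over a Euclidean ball. Recent work proves local linear convergence when the objective is convex and the radius is small compared with the gradient at the centre. We ask what the ratio of gradient to radius guarantees by itself, without convexity and at every radius, and whether another algorithm can guarantee more. **(I)** We determine the exact worst-case gap between the global minimum and the limiting value of PGD started at the centre. The gap is the same for every admissible step size and for the continuous-time flow. **(II)** No randomized algorithm making $e^{o(d)}$ queries in dimension $d$ improves this gap by more than $o(1)$, even with derivatives of all orders. **(III)** Uniformly random restarts have a strictly worse guarantee than one run from the centre. Small random restarts gain $\Theta(\log N/d)$ from $N$ queries, which is the optimal order.

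## 1 Introduction

Trust-region methods and $\ell_2$ adversarial attacks both lead to the optimization problem (OP)

$$\min_{x\in\mathbb B(0,\epsilon)}\Phi(x),\tag{1}$$

where $\Phi:\mathbb R^d\to\mathbb R$ is smooth and $\mathbb B(0,\epsilon)$ is a closed Euclidean ball. Let $x^\triangle$ be a global solution, and call $\Delta(x)=\Phi(x)-\Phi(x^\triangle)$ the error. The usual solver is PGD:

$$x_{k+1}=\mathcal P_{\mathbb B(0,\epsilon)}\big[x_k-\eta\nabla\Phi(x_k)\big].\tag{2}$$

The paper *Local Linear Convergence of Projected Gradient Descent: A Discrete and Continuous Analysis* (henceforth LLC) studies (2) and its limiting ordinary differential equation (ODE). It assumes that $\Phi$ is convex and $M$-smooth and that $\epsilon<\|\nabla\Phi(0)\|/(3M)$. In adversarial attacks, however, the objective is nonconvex and the radius is prescribed. This suggests the following question.

> *What does the ratio $\|\nabla\Phi(0)\|/(M\epsilon)$ alone guarantee about the global error of PGD, and can any algorithm do better?*

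Suppose that the curvature of $\Phi$ lies in $[-m,M]$. Two guarantees are known. For $m=M$ and $\epsilon<\|\nabla\Phi(0)\|/(2M)$, OP (1) can be solved globally (Polyak, 2001). At any radius, convexification gives error at most $m\epsilon^2/2$. We show that, with $g=\|\nabla\Phi(0)\|$, the exact answer is

$$G=\begin{cases}\dfrac m2\Big(\epsilon^2-\dfrac{g^2}{M(m+M)}\Big),& g\le M\epsilon,\\[2mm] \dfrac{((m+M)\epsilon-g)^2}{2(m+M)},& M\epsilon\le g\le(m+M)\epsilon,\\[2mm] 0,& g\ge(m+M)\epsilon.\end{cases}\tag{3}$$

**In the discrete-time scenario**, PGD started at the centre with any $\eta\le1/M$ has limiting error at most $G$. The excess over $G$ decays linearly, except at the critical radius $\epsilon=g/(m+M)$, where our bound is $O(k^{-2})$. No algorithm with subexponentially many queries has an asymptotically better guarantee. This is a worst-case, Euclidean version of the conjecture of Madry et al. (2018) that first-order attackers cannot do much better than PGD. The starting point matters: the guarantee fails for the customary uniformly random initialization.

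**In the continuous-time scenario**, the projected gradient flow attains the same level $G$. When $g>M\epsilon$, it lies on the sphere after an explicit time and then follows the ODE of LLC.

## 2 Preliminary and Outline

### 2.1 Preliminary

**Definition 2.1.** For $m,M>0$, the class $\mathcal F_{m,M}$ consists of the $C^1$ functions $\Phi$ on $\mathbb R^d$ for which $\Phi+\frac m2\|\cdot\|^2$ and $\frac M2\|\cdot\|^2-\Phi$ are convex.

Thus $\mathcal F_{M,M}$ is the class of all $M$-smooth functions. Replacing $\Phi(x)$ by $(\Phi(\epsilon x)-\Phi(0))/((m+M)\epsilon^2)$ and $\eta$ by $(m+M)\eta$, we assume from now on that

$$\epsilon=1,\qquad m+M=1,\qquad \Phi(0)=0.$$

We write $\mathbb B$ for the unit ball and $\rho=\|\nabla\Phi(0)\|$. In the original units, $\rho=g/((m+M)\epsilon)$.

For $s\ge0$, define

$$\varphi_s(r)=\tfrac M2r^2-sr,\qquad r_s=\min\{1,s/M\},\qquad D(s)=-\varphi_s(r_s),\qquad H(s)=\tfrac{m+s^2}{2}-D(s).$$

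Here $D(\rho)$ is the decrease promised by the descent lemma at the centre. Explicitly, $H(s)=\frac m2(1-s^2/M)$ for $s\le M$, and $H(s)=\frac12(1-s)^2$ for $s\ge M$. Formula (3) becomes

$$G(\rho)=H(\min\{\rho,1\}).$$

**Definition 2.2.** An *$N$-query algorithm* adaptively, and possibly at random, chooses at most $N$ points of $\mathbb R^d$. It receives the value and all existing derivatives of $\Phi$ at each point, and returns $\hat x\in\mathbb B$. It may know $m$, $M$ and $\rho$, and its computation is unrestricted.

### 2.2 Outline

Section 3 gives the discrete-time bounds and the results on restarts. Section 4 treats the flow, and Section 5 interprets the results. Appendices A and B cover related work and limitations. Appendices C to E contain the proofs.

## 3 The Discrete-Time Scenario

### 3.1 Upper and Lower Bounds

Put

$$\tau=\frac{\eta}{1+\eta m},\qquad a=\min\{m,1-\rho\},\qquad T_k=\frac{\rho^2}{2M}(1-\eta M)^{2k}.$$

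For $\eta=1/M$, we have $\tau=1$ and $T_k=0$ for all $k\ge1$.

**Theorem 3.1 (Upper Bound).** *Suppose that (i) $\Phi\in\mathcal F_{m,M}$, (ii) $0<\eta\le1/M$, (iii) $x_0=0$. Then PGD (2) satisfies $\Phi(x_k)\le-D(\rho)+T_k$ and*

$$\Delta(x_k)\le G(\rho)+T_k+\begin{cases}12\,G(\rho)\,e^{-a\tau k/2},&\rho<1,\ a\tau k\ge6,\\[1mm] \dfrac{4}{\tau^2k(k-1)},&\rho=1,\ k\ge2,\\[3mm] \dfrac{\rho-1}{(1+\tau(\rho-1))^k-1},&\rho>1,\ k\ge1.\end{cases}$$

The proof is in Appendix C.3.

**Theorem 3.2 (Lower Bound).** *Suppose that (i) $0\le\rho<1$, (ii) $d\ge3$, (iii) $0<\theta<1$. For every $N$-query algorithm, there is a $C^\infty$ function $\Phi\in\mathcal F_{m,M}$ with $\|\nabla\Phi(0)\|=\rho$ such that*

$$\Phi(x^\triangle)\le-D(\rho)-G(\rho)+\frac{m\theta^2}{2M},\qquad \Pr\big[\Phi(\hat x)\ge-D(\rho)\big]\ge1-(N+1)e^{-(d-1)\theta^2/2}.$$

The proof is in Appendix C.4.

*Remark 3.3.* PGD reaches error $G(\rho)+\zeta$ in a number of steps independent of $d$. For fixed $\zeta>0$, guaranteeing error $G(\rho)-\zeta$ requires $e^{\Omega(d)}$ queries. PGD is also optimal multiplicatively. For $\rho\le1$, it secures in the limit a fraction

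$$\frac{D(\rho)}{D(\rho)+G(\rho)}=\frac{2D(\rho)}{m+\rho^2}$$

of the best possible decrease $\Phi(0)-\Phi(x^\triangle)$. By Theorem 3.2, any larger fixed fraction costs exponentially many queries.

### 3.2 Random Restarts

Restarts are the usual remedy for nonconvexity. Their worst-case effect depends on how they are drawn.

**Theorem 3.4 (Uniform Restarts).** *Suppose that $0<\rho<1$, and put*

$$c=\max\{M,\rho^{2/3}\},\qquad G_{\rm unif}(\rho)=\frac{1-c^2}{2}-\frac{\rho^2(1-c)}{c}.$$

*Then $G_{\rm unif}(\rho)>G(\rho)$. For every $\zeta>0$ and all large $d$, there is $\Phi\in\mathcal F_{m,M}$ with $\|\nabla\Phi(0)\|=\rho$ and the following property. If $x_0$ is uniform in $\mathbb B$, then with probability $1-e^{-\Omega(d)}$, PGD with any $\eta\le1/M$ has $\Delta(x_k)\ge G_{\rm unif}(\rho)-\zeta$ for all $k$.*

The proof is in Appendix D.1. By a union bound, the best of $e^{o(d)}$ such runs has a worse guarantee than one run from the centre.

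Let $\mathcal E(N,d)$ be the infimum of the errors that an $N$-query algorithm can guarantee, with probability at least $2/3$, on every $\Phi\in\mathcal F_{m,M}$ with $\|\nabla\Phi(0)\|=\rho$.

**Theorem 3.5 (Small Restarts).** *Suppose that $0<\rho<1$. There are $C_1,C_2,d_0>0$, depending only on $M$ and $\rho$, such that for $d\ge d_0$ and $d^2\le N\le e^d$,*

$$G(\rho)-C_1\frac{\log N}{d}\le\mathcal E(N,d)\le G(\rho)-C_2\frac{\log N}{d}.$$

*The upper bound is achieved by PGD with $\eta=1/M$, run from the centre and from random perturbations of its first iterate of size $\Theta(\sqrt{\log N/d})$.*

The proof is in Appendix D.2.

## 4 The Continuous-Time Scenario

### 4.1 From PGD to the Flow

A trajectory starting at the centre first crosses the interior of the ball. We therefore use the projected gradient flow

$$\dot x=-\nabla\Phi(x)-\mu x,\qquad x\in\mathbb B,\qquad\mu\ge0,\qquad\mu(1-\|x\|)=0,\qquad x(0)=0,\tag{4}$$

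where the equation holds for almost every $t$. This is a Lipschitz perturbation of a maximal monotone evolution, so it has a unique locally Lipschitz solution (Brézis, 1973, Chapter III). While it stays on the sphere, it solves the ODE of LLC:

$$\dot x=\langle x,\nabla\Phi(x)\rangle x-\nabla\Phi(x).\tag{5}$$

### 4.2 Bounds for the Flow

**Theorem 4.1.** *Suppose that (i) $\Phi\in\mathcal F_{m,M}$, (ii) $x(t)$ solves (4). Then, for $t>0$,*

$$\Delta(x(t))\le G(\rho)+\frac{\rho^2}{2M}e^{-2Mt}+\begin{cases}12\,G(\rho)e^{-at/2},&\rho<1,\ at\ge6,\\ 4/t^2,&\rho=1,\\ (\rho-1)/(e^{(\rho-1)t}-1),&\rho>1.\end{cases}$$

*If $\rho>M$, then $x(t)$ lies on the sphere and solves (5) for $t>\frac1M\log\frac{\rho}{\rho-M}$. For every $\rho<1$, some quadratic in $\mathcal F_{m,M}$ on $\mathbb R^2$ gives both PGD from the centre and the flow limiting error exactly $G(\rho)$.*

The proof is in Appendix E.

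## 5 Connections and Interpretations

Both scenarios rest on one mechanism. Let $y=Mx^\triangle-\nabla\Phi(x^\triangle)$, a positive multiple of the unknown solution, and let $u_k=\langle x_k,y\rangle$. Along the sphere, with $u_{k+1}\ge M$, Lemma C.1 gives

$$\frac{u_{k+1}-u_k}{\tau}\ge\Delta(x_k)+H(\|y\|)-\frac{(1-u_{k+1})^2}{2}.$$

A large error thus forces the correlation with the solution to grow, and this correlation is bounded. Starting at the centre supplies the initial correlation that corresponds to the level $G$.

The table lists the values for $M$-smooth functions ($m=M$) in the original units. LLC treats convex objectives whose ratio in the first column exceeds $3$.

| $\Vert\nabla\Phi(0)\Vert/(M\epsilon)$ | Optimal error $G/(M\epsilon^2)$ | Optimal fraction of decrease | $G_{\rm unif}/(M\epsilon^2)$ |
|---|---|---|---|
| $1/2$ | $7/16$ | $2/9$ | $5/8$ |
| $1$ | $1/4$ | $2/3$ | $0.309\ldots$ |
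| $3/2$ | $1/16$ | $16/17$ | $0.080\ldots$ |
| $\ge2$ | $0$ | $1$ | not applicable |

## 6 Conclusion

The ratio of gradient to radius, together with the curvature bounds, determines exactly how well a smooth function can be minimized over a high-dimensional ball with subexponentially many queries. PGD from the centre attains this level in both discrete and continuous time (Theorems 3.1, 3.2 and 4.1). Uniform restarts lose the guarantee, while small restarts give the optimal order of the remaining improvement (Theorems 3.4 and 3.5).

# Appendix

## A Related Work

### A.1 Optimization over a Ball

The solvability of nonconvex problems on small balls is Polyak's convexity principle (Polyak, 2001). Balashov et al. (2019) prove global linear convergence of a conditional gradient method for approximately linear objectives. Theorem 3.2 shows that Polyak's radius is the exact threshold of query tractability, and Theorem 3.1 covers all larger radii.

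Minimizing the convex minorant $\Phi+\frac m2(\|\cdot\|^2-\epsilon^2)$, in the manner of Maranas & Floudas (1994), gives error at most $m\epsilon^2/2$. This is the best earlier a priori bound we know of for large radii, and (3) improves it whenever $\nabla\Phi(0)\ne0$. Singla & Feizi (2020) study the corresponding Lagrangian dual for the same function class. They show that it is exact when its solution lands on the sphere.

For nonconvex quadratics, PGD from the origin is globally convergent outside the so-called hard case (Beck & Vaisbourd, 2018; Carmon & Duchi, 2020). Carmon and Duchi exploit growth of the iterates' norms, an idea that Lemma C.2 uses in a different form. Deng et al. (2020) analyze PGD attacks on two-layer networks. Wei et al. (2026) find the sharp fraction of the optimal decrease achieved by PGD on convex objectives, compared with points at the same distance from the start.

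Hiding a good region in a random direction is a classical lower-bound technique (Nemirovski & Yudin, 1983). Our construction tunes it to match PGD.

### A.2 Flows and Optimization

The evolution variational inequality for semiconvex gradient flows (Ambrosio et al., 2008) also yields the level $m\epsilon^2/2$. Richards & Rabbat (2021) give related estimates for gradient descent on weakly convex losses. Lemma C.1 refines this type of inequality using the upper curvature bound and the shape of the ball.

## B Limitation

Our optimality statements concern the worst case over $\mathcal F_{m,M}$, so other methods may do better on particular objectives. They concern the attainable error, and we do not claim that the rates of approach to it are optimal. The analysis requires a Euclidean ball, global curvature bounds and $\eta\le1/M$.

## C Proofs of Theorems 3.1 and 3.2

### C.1 Preliminaries for the Bounds

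Put $\Psi=\frac M2\|\cdot\|^2-\Phi$ and $q=\nabla\Psi$. Both $\Psi$ and $\frac12\|\cdot\|^2-\Psi$ are convex. By Nesterov (2018, Theorem 2.1.5), $q$ is $1$-Lipschitz and

$$\Psi(x)\ge\Psi(x')+\langle q(x'),x-x'\rangle+\tfrac12\|q(x)-q(x')\|^2.\tag{6}$$

Let $y=q(x^\triangle)$ and $Y=\|y\|$. Since $\|q(0)\|=\rho$, we have $Y\le\rho+1$.

The first-order conditions give $y=(M+\lambda)x^\triangle$, with $\lambda\ge0$ and $\lambda(1-\|x^\triangle\|)=0$. These are also the optimality conditions for maximizing the concave function $\langle y,x\rangle-\frac M2\|x\|^2$ over $\mathbb B$. Hence

$$\langle y,x^\triangle\rangle-\tfrac M2\|x^\triangle\|^2=D(Y)=\tfrac{m+Y^2}{2}-H(Y).$$

Taking $x'=x^\triangle$ in (6) now gives

$$\Delta(x)+H(Y)\le\tfrac m2+\tfrac M2\|x\|^2-\langle x,y\rangle+\langle q(x),y\rangle-\tfrac12\|q(x)\|^2.\tag{7}$$

A PGD step from $x\in\mathbb B$ to $x^+$ can be written as

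$$(1+\eta\mu)x^+=(1-\eta M)x+\eta q(x),\qquad\mu\ge0,\qquad\mu(1-\|x^+\|)=0.\tag{8}$$

If $\mu>0$, taking norms shows that $\mu\le\|q(x)\|-M$. Since $\eta\le1/M$, we also have $\Phi(x^+)\le\Phi(x)$, $\tau\le1$ and $\tau m<1$.

For $s\ge0$ and $r\in[0,1]$, put $\bar\varphi_s(r)=\varphi_s(\min\{r,r_s\})$. This function is nonincreasing, with minimum $-D(s)$. Moreover,

$$J_s(r):=\tfrac M2r^2-\bar\varphi_s(r)=\max_{c\ge s}\Big(cr-\frac{c^2-s^2}{2M}\Big),\tag{9}$$

with maximizer $c=\max\{s,Mr\}$. Define

$$V_s(x)=\langle x,y\rangle-J_s(\|x\|),\qquad S_s(x)=\Delta(x)+H(Y)-\tfrac{m+s^2}{2}-\bar\varphi_s(\|x\|).$$

Then (7) becomes

$$S_s(x)+V_s(x)\le\langle q(x),y\rangle-\tfrac12\big(\|q(x)\|^2+s^2\big).\tag{10}$$

### C.2 Two Lemmas

**Lemma C.1.** *Let $s\ge0$, $\bar c=\max\{s,M\}$ and $\kappa=(\bar c^2-s^2)/(2M)$. For $x\in\mathbb B$, write $V=V_s(x)$, $V^+=V_s(x^+)$ and $Z=(V^+-\kappa)_+$. Then $V\le\kappa+(Y-\bar c)_+$ and*

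$$\frac{V^+-V}{\tau}\ge S_s(x)+mV^+-(\bar c-M)Z-\frac{Z^2}{2}.\tag{11}$$

*Proof.* The first claim follows by taking $c=\bar c$ in (9).

For the second, put $q=q(x)$, $c=\max\{s,M\|x^+\|\}$ and $\kappa_c=(c^2-s^2)/(2M)$. By (9),

$$V^+-\kappa_c=\langle x^+,y\rangle-c\|x^+\|,\qquad V-\kappa_c\le\langle x,y\rangle-c\|x\|.$$

Equation (8) and the triangle inequality therefore give

$$(1+\eta\mu)(V^+-\kappa_c)\ge(1-\eta M)(V-\kappa_c)+\eta\big(\langle q,y\rangle-c\|q\|\big).$$

By (10),

$$\langle q,y\rangle-c\|q\|\ge S_s(x)+V+\tfrac12(\|q\|-c)^2-M\kappa_c.$$

Combining these inequalities and using $m=1-M$, we obtain

$$V^+-(1+\eta m)V\ge\eta S_s(x)+\eta\Big[\tfrac12(\|q\|-c)^2-\mu(V^+-\kappa_c)\Big].$$

If $\mu=0$, the bracket is nonnegative. If $\mu>0$, then $c=\bar c$, $\kappa_c=\kappa$, and

$$\mu(V^+-\kappa)\le(\|q\|-M)Z\le(\bar c-M)Z+\tfrac12Z^2+\tfrac12(\|q\|-\bar c)^2.$$

In both cases the bracket is at least $-(\bar c-M)Z-Z^2/2$. Adding $\eta mV^+$ to both sides and dividing by $\eta$ gives (11). ∎

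**Lemma C.2.** *If $x_0=0$, then $Q(x_k):=\Phi(x_k)-\bar\varphi_\rho(\|x_k\|)$ is nonincreasing, and*

$$\|x_k\|\ge\min\Big\{1,\frac\rho M\big(1-(1-\eta M)^k\big)\Big\}.\tag{12}$$

*Moreover, $Y\ge\rho$.*

*Proof.* Let $x\in\mathbb B$ satisfy $Q(x)\le0$, and put $r=\|x\|$. Convexity and $\Psi(0)=0$ give

$$\langle q(x),x\rangle\ge\Psi(x)=J_\rho(r)-Q(x)\ge\rho r.$$

So there is a unit vector $\xi$ with $x=r\xi$ and $\langle q(x),\xi\rangle\ge\rho$. At $x=0$ this holds because $\|q(0)\|=\rho$. The descent lemma gives $\Phi(x^\triangle)\le-D(\rho)$, so $Q(x^\triangle)\le0$. Hence $Y\ge\rho$.

Put $v=-\nabla\Phi(x)$. Then $\|v\|\ge\langle v,\xi\rangle\ge\rho-Mr$, and

$$\|x+\eta'v\|\ge r+\eta'(\rho-Mr)\qquad(\eta'\ge0).\tag{13}$$

We claim that $Q(x^+)\le Q(x)$. If $r\ge r_\rho$, this holds because $\bar\varphi_\rho(r)$ is already minimal and $\Phi$ does not increase.

Suppose that $r<r_\rho$. If $\|x+\eta v\|\le r_\rho$, take $\eta'=\eta$. Otherwise, take $\eta'\in(0,\eta)$ with $\|x+\eta'v\|=r_\rho$. The point $z=x+\eta'v$ lies in $\mathbb B$, and $\bar\varphi_\rho(\|x^+\|)=\varphi_\rho(\|z\|)$.

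Consider the model $U(p)=-\langle v,p-x\rangle+\frac M2\|p-x\|^2$. The points $x^+$ and $z$ minimize $U+\frac\beta2\|\cdot-x\|^2$ over $\mathbb B$ for $\beta=1/\eta-M\ge0$ and $\beta=1/\eta'-M$, respectively. If $\eta'<\eta$, adding the two optimality inequalities gives $\|z-x\|\le\|x^+-x\|$, and the first then gives $U(x^+)\le U(z)$. If $\eta'=\eta$, the points coincide.

Put $\ell=\|z-x\|$ and $t=\|z\|-r$. By (13), $0\le t\le\ell\le\|v\|/M$. Therefore

$$\Phi(x^+)-\Phi(x)\le U(z)=-\|v\|\ell+\tfrac M2\ell^2\le-\|v\|t+\tfrac M2t^2\le\varphi_\rho(r+t)-\varphi_\rho(r).$$

This proves the claim. Since $Q(0)=0$, induction gives monotonicity. It also gives $\|x_{k+1}\|\ge\min\{1,(1-\eta M)\|x_k\|+\eta\rho\}$ by (13), and (12) follows. ∎

### C.3 Proof of the Upper Bound

By (12), $\bar\varphi_\rho(\|x_k\|)+D(\rho)\le T_k$. Together with $Q(x_k)\le0$, this proves the first claim of Theorem 3.1.

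Fix $k$, and put

$$E=\Delta(x_k)-G(\rho)-\big(\bar\varphi_\rho(\|x_k\|)+D(\rho)\big).$$

It remains to bound $E$, so assume that $E>0$. Apply Lemma C.1 with $s=\rho$, writing $v_j=V_\rho(x_j)$. Since $S_\rho-Q$ is constant, Lemma C.2 gives

$$S_\rho(x_j)\ge S_\rho(x_k)=E+G(\rho)+H(Y)-H(\rho)>0\qquad(j\le k).\tag{14}$$

For $\rho\le1$, positivity follows from $H\ge0$. For $\rho>1$, it follows from $Y\ge\rho$.

We have $v_0=0$. If $v_j\ge0>v_{j+1}$ for some $j<k$, then (11) gives $(1-\tau m)v_{j+1}>0$, a contradiction. Hence $v_j\ge0$ for all $j\le k$.

**Case $\rho\ge1$.** Here $\bar c=\rho$ and $\kappa=0$. Put $b=Y-\rho\in[0,1]$ and $W_j=b-v_j\in[0,b]$. Since $H(Y)-H(\rho)=(\rho-1)b+b^2/2$, inequalities (11) and (14) give

$$\frac{W_j-W_{j+1}}{\tau}\ge E+(\rho-1)W_{j+1}+\frac{b^2-v_{j+1}^2}{2}\ge E+\Big(\rho-1+\frac b2\Big)W_{j+1}.$$

As $W_0=b$ and $W_k\ge0$,

$$b\ge\tau E\sum_{j=0}^{k-1}\big(1+\tau(\rho-1+b/2)\big)^j.$$

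In particular, $b>0$. For $\rho>1$, use $b\le1$ on the left and drop $b/2$ on the right. For $\rho=1$, bound the sum below by $\tau bk(k-1)/4$. These give the two stated bounds.

**Case $\rho<1$.** Here $a=1-\bar c$ and $G(\rho)=a\kappa+a^2/2$. Put $b=(Y-1)_+\le1$, so that $H(Y)\ge b^2/2$. With $Z=(v_{j+1}-\kappa)_+\le v_{j+1}$, Lemma C.1 gives $Z\le a+b$ and

$$\frac{v_{j+1}-v_j}{\tau}\ge E+\frac{b^2}{2}+av_{j+1}-\frac{Z^2}{2}.$$

Put $W_j=\kappa+a+b-v_j\ge0$. If $Z\le a$, then $Z^2\le av_{j+1}$. If $Z>a$, then $0\le W_{j+1}<b$ and

$$b^2+2aZ-Z^2=a^2+W_{j+1}(2b-W_{j+1})\ge a^2+bW_{j+1}.$$

Consequently,

$$\frac{v_{j+1}-v_j}{\tau}\ge\begin{cases}E+av_{j+1}/2,&v_{j+1}\le\kappa+a,\\ (a^2+bW_{j+1})/2,&v_{j+1}>\kappa+a.\end{cases}\tag{15}$$

Thus $v_0,\dots,v_k$ is increasing. Let $k_1\le k$ be the last index with $v_{k_1}\le\kappa+a$.

Up to $k_1$, each step multiplies $v_j+2E/a$ by at least $(1-a\tau/2)^{-1}\ge e^{a\tau/2}$. Hence

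$$E\big(e^{a\tau k_1/2}-1\big)\le a(\kappa+a)/2\le G(\rho).\tag{16}$$

If $k_1<k$, then $b>0$. From index $k_1+1$ on, each step divides $W_j+a^2/b$ by at least $1+\tau b/2$. Therefore

$$(1+\tau b/2)^{k-k_1-1}\le1+b^2/a^2\le e^{b/a}.$$

Since $\tau b\le1$, we have $\log(1+\tau b/2)\ge\tau b/3$, and so $k-k_1-1\le3/(a\tau)$.

In all cases, $a\tau k_1\ge a\tau k-4$. If $a\tau k\ge6$, this gives

$$e^{a\tau k_1/2}-1\ge(1-e^{-1})e^{-2}e^{a\tau k/2}\ge e^{a\tau k/2}/12.$$

Substitution in (16) completes the proof. ∎

### C.4 Proof of the Lower Bound

We use the spherical cap estimate $\Pr[\langle v,\xi\rangle\ge\theta]\le e^{-n\theta^2/2}$, valid for a fixed unit vector $\xi$ and a uniform unit vector $v$ in $\mathbb R^n$ (Ball, 1997, Lemma 2.2).

**Construction.** Write $x=(z,w)\in\mathbb R\times\mathbb R^{d-1}$. For a unit vector $v\in\mathbb R^{d-1}$, put

$$s=\langle v,w\rangle,\qquad p=\|w-sv\|,\qquad \nu=\sqrt{1-\theta^2}\,s-\theta p,\qquad \alpha=\frac{mM(1-\theta^2)}{M+m\theta^2}.$$

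The set $K_v=\{\nu>0\}=\{\langle v,w\rangle>\theta\|w\|\}$ is an open convex cone. Define

$$A_v(w)=\begin{cases}0,&\nu\le0,\\ -\frac m2\nu^2,&0<m\theta\nu<Mp,\\ -\frac\alpha2s^2+\frac M2p^2,&\nu>0,\ Mp\le m\theta\nu.\end{cases}$$

On the interface $Mp=m\theta\nu$, both nonzero formulas have $\partial_s=-\alpha s$ and $\partial_p=Mp$. Their values then agree by Euler's identity for homogeneous functions. The value and gradient vanish on $\nu=0$. Hence $A_v$ is $C^1$.

In the middle region, the Hessian eigenvalues are among $-m$, $0$ and $p^{-1}\partial_pA_v=m\theta\nu/p\in(0,M)$. In the last region they are $-\alpha\in(-m,0)$ and $M$. The interfaces lie in quadrics, so a generic line meets them finitely often. The convexity conditions of Definition 2.1 therefore hold on generic lines, and on all lines by continuity. Thus $A_v\in\mathcal F_{m,M}$.

At the feasible point $(z,w)=(\rho,\sqrt{1-\rho^2}\,v)$,

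$$\varphi_\rho(z)+A_v(w)=-\frac{m+\rho^2}{2}+\frac{(m-\alpha)(1-\rho^2)}{2}<-D(\rho)-G(\rho)+\frac{m\theta^2}{2M},\tag{17}$$

because $m-\alpha=m\theta^2/(M+m\theta^2)$.

Convolve $A_v$ with a smooth probability density compactly supported in $K_v$, close to the origin. The result $\tilde A_v$ is $C^\infty$, lies in $\mathcal F_{m,M}$, and still satisfies (17). Its support is contained in the open cone $K_v$. Set

$$\Phi_v(z,w)=\varphi_\rho(z)+\tilde A_v(w).$$

Then $\Phi_v$ equals $\varphi_\rho(z)$ near every point with $w\notin K_v$. In particular, $\Phi_v(0)=0$ and $\|\nabla\Phi_v(0)\|=\rho$.

**Indistinguishability.** Run the algorithm on $(z,w)\mapsto\varphi_\rho(z)$, and draw $v$ uniformly and independently. With probability at least $1-(N+1)e^{-(d-1)\theta^2/2}$, neither the queries nor the output lie in $\mathbb R\times K_v$. On this event, the run on $\Phi_v$ with the same random seed is identical, and

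$$\Phi_v(\hat x)\ge\min_{|z|\le1}\varphi_\rho(z)=-D(\rho).$$

Averaging over $v$ gives a fixed $v$ with the required probability. ∎

## D Proofs for Random Restarts

### D.1 Proof of Theorem 3.4

The function $F(t)=\frac{1-t^2}{2}-\frac{\rho^2(1-t)}{t}$ is strictly increasing on $(0,\rho^{2/3}]$, and $G_{\rm unif}(\rho)=F(c)$. If $\rho\ge M$, then $F(c)>F(\rho)=G(\rho)$. If $\rho<M$, then

$$F(c)\ge F(M)=G(\rho)+\tfrac m2\big(M-\rho^2/M\big)>G(\rho).$$

**Construction.** Put $z_*=\rho/c\in(0,1)$, $p_*=\sqrt{1-z_*^2}$ and $\beta=(1-c)p_*$. Since $c\ge M$ and $c^3\ge\rho^2$, we have $\beta\le mp_*$ and $\beta\le p_*^3$.

Fix $0<\theta<\min\{\zeta,cp_*\}$ and a unit vector $v\in\mathbb R^{d-1}$. Let $K$ be the convex hull of $\mathbb B(0,\theta)\cup\{v\}$ in $\mathbb R^{d-1}$. Define

$$\Phi(z,w)=\varphi_\rho(z)-\tfrac m2\|w\|^2+\min_{w'}\Big\{\beta\operatorname{dist}(w',K)+\tfrac12\|w-w'\|^2\Big\}.$$

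The last term is a Moreau envelope, so it is convex and $1$-smooth. It vanishes on $K$, and it equals $\beta\operatorname{dist}(w,K)-\beta^2/2$ when $\operatorname{dist}(w,K)\ge\beta$. Hence $\Phi\in\mathcal F_{m,M}$ and $\|\nabla\Phi(0)\|=\rho$. Evaluating at $(\rho,\sqrt{1-\rho^2}\,v)$ gives $\Phi(x^\triangle)\le-(m+\rho^2)/2$.

**An invariant set.** Let

$$\mathcal R=\{(z,p\xi)\in\mathbb B:\ \|\xi\|=1,\ \langle\xi,v\rangle\le\theta,\ p\ge p_*\}.$$

On $\mathcal R$ we have $|z|\le z_*$. The nearest point of $K$ to $p\xi$ is $\theta\xi$, at distance $p-\theta>\beta$. A gradient step therefore preserves $\xi$ and gives

$$\tilde z=(1-\eta M)z+\eta\rho,\qquad\tilde p=(1+\eta m)p-\eta\beta.$$

With $\Lambda=1+\eta(c-M)\ge1$, we have $|\tilde z|\le\Lambda z_*$ and $\tilde p\ge\Lambda p_*$. Radial projection onto $\mathbb B$ thus leaves $p\ge p_*$, so $\mathcal R$ is invariant.

**The error on this set.** Since $\beta\le mp_*$, the objective is nonincreasing in $p\ge p_*$. Raising $p$ to $\sqrt{1-z^2}$ gives

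$$\Delta\ge f(z)-\beta\theta,\qquad f(z)=\tfrac12(z-\rho)^2+\beta\sqrt{1-z^2}-\tfrac12\beta^2.$$

On $[-z_*,z_*]$, we have $f''\ge1-\beta/p_*^3\ge0$. Also $f'(z_*)=0$ and $f(z_*)=F(c)$. Hence $\Delta\ge G_{\rm unif}(\rho)-\zeta$ on $\mathcal R$.

Finally, let $x_0=(z,w)$ be uniform in $\mathbb B$. Comparing a cylinder of radius $p_*$ with the double cone inscribed in $\mathbb B$ gives $\Pr[\|w\|<p_*]\le dp_*^{d-1}$. The direction of $w$ is uniform, so

$$\Pr[x_0\notin\mathcal R]\le dp_*^{d-1}+e^{-(d-1)\theta^2/2}.\qquad∎$$

### D.2 Proof of Theorem 3.5

For the lower bound, apply Theorem 3.2 with $\theta^2=2\log(3(N+1))/(d-1)$. If this gives $\theta\ge1$, then $G(\rho)-m\theta^2/(2M)<0$ and the bound is trivial.

For the upper bound, take $\eta=1/M$, so that $\tau=1$, and write $G=G(\rho)$.

**A bound for any starting point.** Put

$$V(x)=\langle x,y\rangle-\tfrac M2\|x\|^2,\qquad h(t)=\tfrac m2-mt+\tfrac12(t-M/2)_+^2.$$

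Then $V\le D(Y)$ on $\mathbb B$. The function $h$ is convex and satisfies $h'\ge-m$ and $h(D(s))=H(s)$. Its minimum is $h(D(1))=0$. Writing $v_j=V(x_j)$, Lemma C.1 with $s=0$ reads

$$v_{j+1}-v_j\ge\Delta(x_j)+H(Y)-h(v_{j+1}).\tag{18}$$

We claim that

$$\Delta(x_n)\le\big(h(v_0)-H(Y)\big)_++5/n.\tag{19}$$

Suppose that $\Delta(x_n)$ exceeds the first term on the right by $E>0$. By descent and convexity of $h$,

$$\Delta(x_j)+H(Y)\ge E+h(t)\qquad\text{for all }j\le n\text{ and }t\in[v_0,D(Y)].$$

If $v_j\ge v_0$, then (18) gives $v_{j+1}+h(v_{j+1})>v_j+h(v_j)$. The map $t\mapsto t+h(t)$ is increasing, so $v_{j+1}>v_j$. A second use of (18) gives $v_{j+1}\ge v_j+E$. Thus $nE\le D(Y)-v_0\le5$, using $Y\le2$. This proves (19).

**The algorithm.** Choose $c_0\in(0,G/4)$ such that $H(s)\ge G/2$ whenever $s\ge0$ and $|s-\rho|\le2c_0$. Put

$$c_1=\frac{c_0}{12},\qquad C_2=c_1^2\min\Big\{\rho,\frac{Gr_\rho}{2}\Big\},\qquad L=\frac{\log N}{d}\le1,\qquad\omega=c_1\sqrt L,\qquad n=\lfloor\sqrt N\rfloor-1.$$

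Let $u=-\nabla\Phi(0)/\rho$, so that the first iterate from the centre is $r_\rho u$. Draw independent uniform unit vectors $\xi_1,\dots,\xi_n$ orthogonal to $u$. Run $n$ steps from $0$ and from each point

$$r_\rho\big(\sqrt{1-\omega^2}\,u+\omega\xi_i\big),$$

and return the best final iterate. This takes at most $(n+1)^2\le N$ queries.

**A favourable restart.** Write $y=zu+w$ with $w\perp u$. We claim that, for large $d$, with probability at least $2/3$ some $i$ satisfies

$$\langle\xi_i,w\rangle\ge\sqrt L\,\|w\|/3.\tag{20}$$

Assume $w\ne0$, and represent $\xi_i$ as a normalized standard Gaussian vector $\gamma$ whose first coordinate is along $w$. Then (20) holds if $\gamma_1\ge\frac12\sqrt{\log N}$ and $\sum_{j\ge2}\gamma_j^2\le2d$. These events are independent. The first has probability at least $N^{-1/4}/7$, because $\Pr[\gamma_1\ge t]\ge e^{-t^2-1}/\sqrt{2\pi}$ for $t\ge0$. The second has probability at least $1/2$, by Markov's inequality. Since $nN^{-1/4}\to\infty$, the claim follows.

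**The gain.** Suppose that (20) holds but $\Delta(\hat x)>G-C_2L$. The run from the centre decreases $\Phi$ by at least $D(\rho)$, so $\Delta(0)>\frac{m+\rho^2}{2}-C_2L$. Inequality (7) at $x=0$ then gives

$$\rho(z-\rho)\ge H(Y)-C_2L.\tag{21}$$

In particular, $z-\rho\ge-c_1^2L$.

Either $z-\rho\ge c_0$ or $\|w\|\ge c_0$. Otherwise $|Y-\rho|\le2c_0$, so $H(Y)\ge G/2$, and (21) gives $z-\rho\ge G/4>c_0$. In both cases, since $|z|\le2$, the favourable starting point has

$$v_0\ge D(\rho)+r_\rho\Big(z-\rho-2\omega^2+\tfrac13\omega\sqrt L\,\|w\|\Big)\ge D(\rho)+r_\rho c_1^2L.$$

If $v_0\ge D(1)$, then $h(v_0)\le h(D(Y))=H(Y)$. If $v_0<D(1)$, convexity of $h$ and $D(1)-D(\rho)\le1$ give $h(v_0)\le G(1-r_\rho c_1^2L)$. Either way, (19) yields

$$\Delta(\hat x)\le G-2C_2L+5/n.$$

Since $n\ge d-1$ and $L\ge2\log d/d$, we have $5/n\le C_2L$ for large $d$. This contradicts $\Delta(\hat x)>G-C_2L$. ∎

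## E Proof in the Continuous-Time Scenario

We first include the standard argument that PGD converges to (4). The gradient of $\Phi$ is $1$-Lipschitz and is bounded by $R=\rho+1$ on $\mathbb B$.

Let $X(t)$ interpolate the iterates linearly, with $X(k\eta)=x_k$. On $(k\eta,(k+1)\eta)$, we have $\dot X=-\nabla\Phi(x_k)-n_k$, where $n_k$ is normal to $\mathbb B$ at $x_{k+1}$. Both $\|n_k\|$ and $\|\dot X\|$ are at most $R$. The normal term $n=\mu x$ in (4) also has norm at most $R$, because $\langle x,\dot x\rangle=0$ at almost every time spent on the sphere.

Monotonicity of the normal cone gives $\langle n_k-n,x_{k+1}-x\rangle\ge0$. Therefore

$$\tfrac12\tfrac{d}{dt}\|X-x\|^2\le\big(\|X-x\|+R\eta\big)\|X-x\|+2R^2\eta\le\|X-x\|^2+4R^2\eta.$$

Grönwall's inequality gives $\|X(t)-x(t)\|^2\le4R^2\eta(e^{2t}-1)$.

Now take $\eta=t/k$ and let $k\to\infty$ in Theorem 3.1. Since $\tau k\to t$, we obtain the bounds of Theorem 4.1, with the endpoint $at=6$ following by continuity. The same limit in (12) gives

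$$\|x(t)\|\ge\min\big\{1,\tfrac\rho M(1-e^{-Mt})\big\}.$$

For $\rho>M$, the flow therefore stays on the sphere after the stated time. There $\mu=-\langle x,\nabla\Phi(x)\rangle$, which gives (5).

Finally, let $\rho<1$ and $\Phi(z,w)=\varphi_\rho(z)-\frac m2w^2$ on $\mathbb R^2$. Both trajectories from the centre remain on $w=0$, so their values are at least $-D(\rho)$. On the other hand,

$$\Phi\big(\rho,\sqrt{1-\rho^2}\big)=-D(\rho)-G(\rho).$$

Their limiting errors are thus at least $G(\rho)$, and the upper bounds give equality. ∎
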